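# The Exact Price of Discretization in Adaptive Online Learning Without Hints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far second order regret bounds for Online Linear Optimization can be improved when nothing is known about the size of the gradients. Zhang, Yang, Cutkosky and Paschalidis obtain near-optimal leading constants by discretizing a continuous time potential with the help of Lipschitz hints. They then remove the hints by clipping, which leaves additive terms. We characterize exactly the bounds $\rho(u)\sqrt{V_T}$ that hold with no hints and no additive term, where $u$ is the comparator and $V_T$ is the gradient variance. There are two sharp consequences.

- For every norm and every compact convex domain, the minimax constant without hints is at most $2/\gamma\approx1.5303$ times its continuous time value, where $\gamma\approx1.3069$ is Davis' constant. This factor cannot be improved.
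- On the Euclidean unit ball, the optimal tradeoff between cumulative loss and maximum regret, in units of $\sqrt{V_T}$, is the curve $(\sec\beta,\ 1+\tan\beta+\frac\pi2-2\beta)$ for $0\le\beta\le\frac\pi4$.

Both follow from a two-point inequality that replaces the Backward Heat Equation when jumps are unrestricted.

## 1 Introduction

This paper concerns *Online Linear Optimization* (OLO) with gradients of unknown size. Fix a norm on $\mathbb R^d$ and a compact convex set $K$ with more than one point. Round $t$ has three steps.

1. The learner picks $x_t\in K$.
2. The environment picks any $g_t\in\mathbb R^d$.
3. The learner observes $g_t$ and pays $\langle g_t,x_t\rangle$.

With $\|\cdot\|_*$ denoting the dual norm, let

$$
\mathrm{Reg}_T(u)=\sum_{t=1}^T\langle g_t,x_t-u\rangle,\qquad V_T=\sum_{t=1}^T\|g_t\|_*^2,\qquad G_T=\max_{t\le T}\|g_t\|_*.
$$

Our starting point is the work of Zhang, Yang, Cutkosky and Paschalidis [ZYCP24], which treats the Euclidean norm in three stages.

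- In *continuous time* (CT), their erfi potential solves the Backward Heat Equation (BHE). Up to an arbitrarily small shift of $V_T$, it guarantees $\rho(u)\sqrt{V_T}$, where $\rho(0)=\varepsilon$ can be as small as desired. No Lipschitz constant appears.
- In *discrete time* (DT), they assume nondecreasing *hints* $h_t\ge\|g_t\|$, revealed in advance. A change of variables nearly preserves the CT leading constant, at the cost of terms proportional to $h_T$.
- Without hints, they clip the gradients. On a ball of radius $D$, this replaces $h_T$ by $G_T$ and adds $2DG_T$.

These extra terms are of lower order only when $G_T\ll\sqrt{V_T}$. When $V_T=G_T^2$, the final bound at $\|u\|=D$ exceeds $12D\sqrt{V_T}$, whereas adaptive gradient descent guarantees $2\sqrt2D\sqrt{V_T}$. **Our quantitative question is which bounds of the CT form remain valid on every discrete sequence.**

To state it precisely, define the *profile* of an algorithm $\mathcal A$ by

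$$
\rho_{\mathcal A}(u)=\sup_{T,\ g_{1:T}:\ V_T>0}\frac{\mathrm{Reg}_T(u)}{\sqrt{V_T}}.
$$

A function $\rho:K\to[0,\infty)$ is *achievable* if $\rho_{\mathcal A}\le\rho$ for some $\mathcal A$. Every scale-free bound that depends only on $u$ and $V_T$ has the form $\rho(u)\sqrt{V_T}$.

The discretization in [ZYCP24] controls a Taylor remainder over one step, and the hint bounds the length of that step. **Our technical question is how best to discretize when a single step can outweigh the entire past.**

### 1.1 Contribution

**Quantitative side.** Let $M_{\rm free}$ be the infimum of the achievable constant functions. Let $M_{\rm hint}$ be the optimal leading constant when a Lipschitz bound is known and any additive constant is allowed. Theorem 1 identifies $M_{\rm hint}$ with the value given by the BHE. Our main result, Theorem 3, is that for every norm and every domain,

$$
M_{\rm hint}\le M_{\rm free}\le\frac2\gamma M_{\rm hint}.
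$$

Euclidean balls attain the right inequality. Simplices of growing dimension approach the left one.

Theorem 4 then solves the loss-regret tradeoff on Euclidean balls in every dimension. On the unit ball, the cumulative loss can be kept below $\sqrt{V_T}$, and no smaller constant is possible. Under that requirement, the optimal regret is exactly $(1+\frac\pi2)\sqrt{V_T}$. A closed-form algorithm attains each point of the tradeoff.

**Technical side.** Theorem 2 shows that every finite profile $\rho$ satisfies

$$
\rho(u)^2\ \ge\ \ell(u)_+^2+\|u-x\|^2
$$

whenever the affine function $\ell$ supports $\rho$ at $x$. Conversely, Follow the Regularized Leader (FTRL) achieves every convex function with this property. The BHE is the limit $u\to x$ of this condition. The optimal passage from the BHE back to the full condition is simple: keep the CT algorithm and multiply its learning rate by $\gamma$.

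### 1.2 Notation

Write $a_+=\max(a,0)$ and $S_t=-\sum_{i\le t}g_i$. Convex functions on $K$ are taken to be finite and lower semicontinuous, so they are continuous on every segment. An affine function $\ell$ *supports* $\rho$ at $x\in K$ if $\ell\le\rho$ on $K$ and $\ell(x)=\rho(x)$.

Define the rescaled Dawson function

$$
F(y)=e^{-y^2/2}\int_0^ye^{s^2/2}\,ds,
$$

and let $\gamma=1.3069\ldots$ be its maximizer.

Algorithms are deterministic. The lower bounds also hold for the expected regret of randomized algorithms, by passing to the mean decision.

## 2 Related work

**Unknown gradient scale.** Bounds of order $\sqrt{V_T}$ on bounded domains go back to [MS10, DHS11]. Orabona and Pál [OP18] obtained them for general regularizers using scale-free FTRL. Clipping is due to Cutkosky [Cut19] and was developed further in [MK20, CM24, ZJCZ26]. These works concern rates. The recent study [SH26] also treats unknown scale as a constant-factor cost and leaves the constant undetermined.

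**Sharp constants and tradeoffs.** Davis [Dav76] showed that $\gamma$ is the best constant in $\mathbb E|B_\tau|\le\gamma\,\mathbb E\sqrt\tau$ for stopped Brownian motion. Harvey, Liaw, Perkins and Randhawa [HLPR23] showed that it governs anytime regret with two experts. Osękowski [Ose05] proved that the corresponding constant for general Hilbert space martingales is $2$.

The two Euclidean constants $\gamma$ and $2$ are therefore known. In particular, the endpoint $\beta=\pi/4$ of our tradeoff is the pathwise form of Osękowski's inequality, and we claim neither that upper bound nor its potential as new. To our knowledge, the extremality of $2/\gamma$ over all norms and domains is new, as is the rest of the tradeoff.

Loss-regret tradeoffs were studied in [EKMW08, Koo13, ZCP22]. Zhang and Ramdas [ZR26] recently obtained additively sharp ones in one dimension. Their matching bounds use a known horizon and bounded gradients.

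**Characterizations of achievable regret.** Extracting a potential from a valid inequality is Burkholder's idea [Bur02], brought to online learning by Foster, Rakhlin and Sridharan [FRS18]. Our necessity proofs follow that idea, working in the comparator variable. Mirror descent and FTRL are known to be universal up to logarithmic or constant factors [SST11, GSJ24]. For the bounds studied here, FTRL loses nothing at any comparator.

## 3 Warm up: Leading constants with hints

### 3.1 Setting

Let $M_{\rm hint}$ be the infimum of all $M\geq0$ for which some algorithm and some $C<\infty$ satisfy

$$
\mathrm{Reg}_T(u)\le M\sqrt{V_T}+C\quad\text{for all $T$ and $u\in K$, whenever $G_T\le1$.}\tag{1}
$$

To express the BHE in terms of regret, consider the one dimensional potential $\phi(V,S)=\sup_u[uS-\sqrt V\rho(u)]$. For smooth $\rho$ and an interior maximizer,

$$
\partial_1\phi=-\frac{\rho}{2\sqrt V},\qquad \partial_{22}\phi=\frac1{\sqrt V\rho''}.
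$$

Thus $\partial_1\phi+\frac12\partial_{22}\phi\le0$ is equivalent to $\rho\rho''\ge1$. The following version allows any norm and requires no smoothness.

**Definition 1.** A convex function $\rho:K\to(0,\infty)$ is *diffusive* if, whenever $u\pm v\in K$,

$$
\liminf_{s\downarrow0}\frac{\rho(u+sv)+\rho(u-sv)-2\rho(u)}{s^2}\ge\frac{\|v\|^2}{\rho(u)}.
$$

### 3.2 Analysis

With hints, this local condition determines the leading constant.

**Theorem 1.** $M_{\rm hint}=\inf\{\sup_K\rho:\ \rho\text{ is diffusive}\}$.

The proof is in Appendix B. Its upper bound also works with nondecreasing hints in place of a known Lipschitz constant.

On the Euclidean unit ball, the Fenchel conjugate of a suitably tuned erfi potential is diffusive and has maximum $\gamma$ (Lemma 3). Hence $M_{\rm hint}\le\gamma$ there.

## 4 Main result: Discretization without hints

### 4.1 Algorithm

We use a single template, which is scale-free FTRL [OP18].

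> **Algorithm 1.** The input is a convex function $\rho$ on $K$. In round $t$, play
> $$x_t\in\arg\min_{x\in K}\Big\{\rho(x)-\frac{\langle S_{t-1},x\rangle}{\sqrt{V_{t-1}}}\Big\},$$
> where the fraction is read as zero if $V_{t-1}=0$.

**Definition 2.** A convex function $\rho:K\to[0,\infty)$ is *Pythagorean* if, whenever $\ell$ supports $\rho$ at $x$,

$$
\ell(u)_+^2+\|u-x\|^2\le\rho(u)^2\qquad\text{for all }u\in K.\tag{2}
$$

**Theorem 2 (Characterization).**

1. If $\rho$ is Pythagorean, Algorithm 1 guarantees $\mathrm{Reg}_T(u)\le\rho(u)\sqrt{V_T}$ for all sequences and all $u\in K$.
2. If the profile of an algorithm is finite on $K$, then it is Pythagorean on $K$. This holds even if the algorithm may play outside $K$.

Hence a function is achievable if and only if it dominates a Pythagorean function.

*Proof.* For Part 1, suppose the bound holds after round $t-1$. Put $\ell=\mathrm{Reg}_{t-1}/\sqrt{V_{t-1}}$, or $\ell=0$ if $V_{t-1}=0$. This function is affine and lies below $\rho$. Since $x_t$ minimizes $\rho-\ell$, an upward translate of $\ell$ supports $\rho$ at $x_t$. By Cauchy–Schwarz and (2),

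$$
\mathrm{Reg}_t(u)\le\sqrt{V_{t-1}}\,\ell(u)_++\|g_t\|_*\|u-x_t\|\le\sqrt{V_t}\,\rho(u).
$$

For Part 2, let $\rho$ be the profile. Each history $i$ with positive variance gives an affine function $\ell_i=\mathrm{Reg}_T/\sqrt{V_T}$ and a next decision $x_i$. Since $\rho=\sup_i\ell_i$, it is convex and lower semicontinuous.

Fix $u$, and extend history $i$ by a gradient of dual norm $c\sqrt{V_T}$ aligned with $x_i-u$. This gives

$$
\rho(u)\ge\sup_{c>0}\frac{\ell_i(u)+c\|u-x_i\|}{\sqrt{1+c^2}}=\sqrt{\ell_i(u)_+^2+\|u-x_i\|^2}.\tag{3}
$$

Now let $\ell$ support $\rho$ at $x$, and let $\delta>0$. By compactness, finitely many histories satisfy $\max_i\ell_i>\ell-\delta$ on $K$. The minimax theorem gives convex weights $p_i$ with $\sum_ip_i\ell_i\ge\ell-\delta$ on $K$.

Put $x_\delta=\sum_ip_ix_i$. The right side of (3) is jointly convex in $(\ell_i,x_i)$, so

$$
(\ell(u)-\delta)_+^2+\|u-x_\delta\|^2\le\rho(u)^2\qquad\text{for all }u\in K.
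$$

Taking $u=x$ shows that $x_\delta\to x$ as $\delta\to0$. Passing to the limit proves (2). ∎

Supporting functions exist throughout the relative interior of $K$. Therefore (2) implies that every achievable $\rho$ satisfies

$$
\rho(u)\ge\max_{x\in K}\|u-x\|.\tag{4}
$$

### 4.2 Analysis

By Theorems 1 and 2, discretization amounts to turning a diffusive function into a Pythagorean one. Both properties can be checked along segments, so the problem is one dimensional in every norm.

**Lemma 1 (Key lemma: from local to global).** Let $\psi:[0,\tau]\to(0,1]$ be diffusive, and let $\ell$ support $\psi$ at $\tau$. Then

$$
(1+\ell(0))_+^2+\gamma^2\tau^2\le(1+\psi(0))^2.
$$

**Proof sketch of Lemma 1.** Appendix C gives the full argument, which has three steps.

1. Raise $\psi$ to a solution of $\psi\psi''=1$ with the same endpoint values.
2. Move the support point outward until $\psi=1$ there.
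3. Minimize the admissible coefficient of $\tau^2$ over the position of the comparator. Conservation of energy rules out an interior minimum below $\gamma^2$. The remaining case is a symmetric segment, where the claim reduces to $(F')_+^2+\gamma^2F^2\le1$.

**Theorem 3 (Main result).** If $\rho$ is diffusive and $\rho\le M$, then $(\rho+M)/\gamma$ is Pythagorean. Thus Algorithm 1 with input $\rho/\gamma$ guarantees, on every sequence,

$$
\mathrm{Reg}_T(u)\le\frac{\rho(u)+M}{\gamma}\sqrt{V_T}.
$$

Consequently, for every norm and every $K$,

$$
M_{\rm hint}\le M_{\rm free}\le\frac2\gamma M_{\rm hint}.
$$

The right inequality is an equality on Euclidean balls of every dimension.

*Proof.* Let $\ell$ support $\rho$ at $x$, and let $u\ne x$. Put $\tau=\|x-u\|/M$ and

$$
\psi(s)=\frac1M\,\rho\Big(u+\frac s\tau(x-u)\Big),\qquad 0\le s\le\tau.
$$

This function is diffusive and at most $1$. Lemma 1 gives

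$$
(M+\ell(u))_+^2+\gamma^2\|u-x\|^2\le(M+\rho(u))^2.
$$

Dividing by $\gamma^2$ proves (2) for $(\rho+M)/\gamma$. Adding a constant to the input of Algorithm 1 does not change its decisions, so Theorem 2 gives the regret bound.

Theorem 1 now yields $M_{\rm free}\le\frac2\gamma M_{\rm hint}$. The left inequality follows from the definitions. On the Euclidean unit ball, (4) and Lemma 3 give

$$
2\le M_{\rm free}\le\frac2\gamma M_{\rm hint}\le2.
$$

Other balls follow by scaling and translation. ∎

In terms of the CT potential, the algorithm plays $\partial_2\phi(V_{t-1}/\gamma^2,S_{t-1})$. In the notation of [ZYCP24], this corresponds to $k_t=z_t=0$ and $\alpha=1/(2\gamma^2)\approx0.29$, while their discretization requires $\alpha>\frac12$. A faster learning rate is affordable here because the term $M\sqrt{V_T}/\gamma$ pays for both the faster updates and the jumps.

## 5 Extension: Comparator adaptivity without hints

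Theorem 3 is sharp for the maximum regret over $K$. We now ask how much better a chosen comparator can be treated.

**Euclidean balls.** Let $K$ be the Euclidean unit ball. For $\beta\in[0,\pi/4]$, put $a=\sec\beta$ and $b=\tan\beta$, and define

$$
f_\beta(r)=\begin{cases}\sqrt{(1+r)^2+(r-b)^2},&0\le r\le b,\\[1mm]
\sqrt{a^2-r^2}+r\big(1-\beta+\arcsin(r/a)\big),&b\le r\le1.\end{cases}
$$

In particular,

$$
f_\beta(0)=\sec\beta,\qquad f_\beta(1)=1+\tan\beta+\frac\pi2-2\beta.
$$

**Theorem 4 (Exact loss-regret tradeoff).** In every dimension, $u\mapsto f_\beta(\|u\|)$ is achievable. Conversely, every achievable $\rho$ has the following properties.

1. $\rho(u)\ge1+\|u\|$ for all $u\in K$.
2. If $\rho(0)\le f_\beta(0)$, then $\rho(u)\ge f_\beta(\|u\|)$ whenever $\|u\|\ge\tan\beta$.
3. If in addition $\sup_K\rho\le f_\beta(1)$, then $\rho(u)\ge f_\beta(\|u\|)$ for all $u\in K$.

The proof is in Appendix D. The frontier runs from $(1,1+\frac\pi2)$ to $(\sqrt2,2)$. By Part 3, each point on it determines the optimal bound at every comparator.

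For these profiles, Algorithm 1 takes $O(d)$ time per round. It plays zero if $S_{t-1}=0$. Otherwise, with $\sigma=\|S_{t-1}\|/\sqrt{V_{t-1}}$, it plays in the direction of $S_{t-1}$ with magnitude

$$
\|x_t\|=\begin{cases}\dfrac12\Big(\dfrac{(1+b)\sigma}{\sqrt{2-\sigma^2}}-(1-b)\Big)_+,&\sigma\le1,\\[3mm]
a\sin\big(\min\{\sigma-1+\beta,\ \tfrac\pi2-\beta\}\big),&\sigma\ge1.\end{cases}
$$

This has three consequences for [ZYCP24].

- **The clipping term.** Suppose an algorithm without hints guarantees $A(u)\sqrt{V_T}+B(u)G_T$ on a ball of radius $D$, with $A,B\ge0$. Since $G_T\le\sqrt{V_T}$, the rescaled Theorem 4 applies to $A+B$. In particular, $A(0)+B(0)\ge D$. As $\varepsilon\to0$, their term $2DG_T$ can therefore be improved by at most a factor of two.
- **The unconstrained bound.** Letting $D\to\infty$ shows that no bound of this form holds on all of $\mathbb R^d$. Their unconstrained bound without hints uses an additional statistic of the gradient sequence, and it cannot be reduced to this form.
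- **The direction learner.** Substituting the case $\beta=\pi/4$ improves the term $2\sqrt{2V_T}$ in their main theorem to $2\sqrt{V_T}$. No learner on the unit ball guarantees a smaller multiple of $\sqrt{V_T}$ without hints.

**General norms.** In other norms, a profile can be much larger than the diameter $\Delta$ of $K$. In that case, almost all of its dependence on the comparator survives.

**Theorem 5.** If $\rho$ is diffusive and $0<\eta\le1$, then $\sqrt{1+\eta}\,\rho+2\Delta/\sqrt\eta$ is achievable. Conversely, every finite profile is diffusive and at least $\Delta/2$.

The proof is in Appendix E. It follows that $M_{\rm free}/M_{\rm hint}\to1$ whenever $\Delta/M_{\rm hint}\to0$. The probability simplex with the $\ell_1$ norm is an example, since $\Delta=2$ and the classical experts lower bound [CL06] gives $M_{\rm hint}=\Omega(\sqrt{\log d})$.

## 6 Conclusion

Without hints, the Pythagorean inequality describes exactly which bounds $\rho(u)\sqrt{V_T}$ are possible. It shows that the worst case multiplicative price of discretization is $2/\gamma$, and it determines the Euclidean loss-regret tradeoff. Bounds that keep $G_T$ as a separate argument can be smaller when $G_T\ll\sqrt{V_T}$. Our lower bounds constrain that larger class, but we have not determined its exact frontier.

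## References

- [Bur02] D. L. Burkholder. The best constant in the Davis inequality for the expectation of the martingale square function. *Trans. AMS*, 2002.
- [CL06] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- [CM24] A. Cutkosky, Z. Mhammedi. Fully unconstrained online learning. arXiv:2405.20540.
- [Cut19] A. Cutkosky. Artificial constraints and hints for unbounded online learning. *COLT*, 2019.
- [Dav76] B. Davis. On the $L^p$ norms of stochastic integrals and other martingales. *Duke Math. J.*, 1976.
- [DHS11] J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.
- [EKMW08] E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.
- [FRS18] D. Foster, A. Rakhlin, K. Sridharan. Online learning: sufficient statistics and the Burkholder method. *COLT*, 2018.
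- [GSJ24] K. Gatmiry, J. Schneider, S. Jegelka. Computing optimal regularizers for online linear optimization. Preprint, 2024.
- [HLPR23] N. Harvey, C. Liaw, E. Perkins, S. Randhawa. Optimal anytime regret with two experts. arXiv:2002.08994.
- [Koo13] W. Koolen. The Pareto regret frontier. *NeurIPS*, 2013.
- [MK20] Z. Mhammedi, W. Koolen. Lipschitz and comparator-norm adaptivity in online learning. *COLT*, 2020.
- [MS10] H. B. McMahan, M. Streeter. Adaptive bound optimization for online convex optimization. *COLT*, 2010.
- [OP18] F. Orabona, D. Pál. Scale-free online learning. *Theoretical Computer Science*, 2018.
- [Ose05] A. Osękowski. Two inequalities for the first moments of a martingale, its square function and its maximal function. *Bull. Polish Acad. Sci. Math.*, 2005.
- [SH26] I. F. Shihab, A. B. Habib. The cost of adaptivity: matching lower bounds across learning problems. arXiv:2608.08826.
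- [SST11] N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. *NeurIPS*, 2011.
- [ZCP22] Z. Zhang, A. Cutkosky, I. Paschalidis. PDE-based optimal strategy for unconstrained online learning. *ICML*, 2022.
- [ZJCZ26] Y. Zhao, A. Jacobsen, N. Cesa-Bianchi, P. Zhao. Gradient-variation regret bounds for unconstrained online learning. arXiv:2604.11151.
- [ZR26] Z. Zhang, A. Ramdas. Operationalizing Stein's method for online linear optimization: CLT-based optimal tradeoffs. arXiv:2602.06545.
- [ZYCP24] Z. Zhang, H. Yang, A. Cutkosky, I. Paschalidis. Improving adaptive online learning using refined discretization. arXiv:2309.16044.

# Appendix

Appendix A collects facts about $F$ and diffusive functions. Appendices B to E prove Theorem 1, Lemma 1, Theorem 4 and Theorem 5, in that order.

## A Basics of diffusive functions

We use Schwarz's classical criterion: a continuous function on an interval is convex if its lower symmetric second derivative is nonnegative at every interior point.

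**Lemma 2.** The derivative $F'$ has a unique positive zero $\gamma$. Moreover, $\gamma^2<12/7$, $\max_{\mathbb R}F=F(\gamma)=1/\gamma$, and

$$
F'(y)_+^2+\gamma^2F(y)^2\le1\qquad\text{for all }y\ge0.\tag{5}
$$

*Proof.* The function $F$ is odd, satisfies $F'=1-yF$, and obeys $0<F(y)\le y$ for $y>0$. Expanding in power series gives

$$
e^{y^2/2}F'(y)=1-\sum_{n\ge1}\frac{(y^2/2)^n}{n!\,(2n-1)}.
$$

The right side decreases strictly on $[0,\infty)$. At $y^2=12/7$, the first three terms of the sum total $\frac67+\frac6{49}+\frac{36}{1715}=\frac{1716}{1715}>1$. This proves the claims about $\gamma$, and also (5) for $y\ge\gamma$.

On $(0,\gamma)$, put $k=yF'/F>0$. Then $1-k=1-y/F+y^2\le y^2$. Using $F''=-F-yF'$, we get

$$
yk'=k(1-k)-y^2(1+k)<0.
$$

The function $J=(F')^2+\gamma^2F^2$ has derivative $J'=2FF'(\gamma^2-1-k)$. Since $k$ decreases, $J'$ can change sign only from negative to positive. As $J(0)=J(\gamma)=1$, we have $J\le1$ on $[0,\gamma]$. ∎

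Every positive solution of $\psi\psi''=1$ extends to $\mathbb R$. It can be parametrized by its slope $z=\psi'(s)\in\mathbb R$ as

$$
\psi=\varepsilon e^{z^2/2},\qquad s=s_0+\psi F(z),\tag{6}
$$

for some $\varepsilon>0$ and $s_0\in\mathbb R$. Indeed, these formulas give $ds/dz=\psi$ and $d\psi/dz=z\psi$, and they can match any initial data.

**Lemma 3.** The Euclidean unit ball carries a diffusive function with maximum $\gamma$.

*Proof.* Take (6) with $s_0=0$ and $\varepsilon=\gamma e^{-\gamma^2/2}$. Put $\rho(u)=\psi(\|u\|)$, which is the conjugate of the erfi potential. At $z=\gamma$ we have $s=1$ and $\psi=\gamma$, so the maximum is $\gamma$.

The Hessian of $\rho$ has radial eigenvalue $1/\psi$ and tangential eigenvalue $z/s=z/(\psi F(z))\ge1/\psi$. At the origin it equals $I/\varepsilon$. Hence $\rho$ is diffusive. ∎

**Lemma 4.** If $\rho$ is diffusive and $\ell$ supports it at $x$, then

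$$
\rho(u)-\ell(u)\ge\frac{3\|u-x\|^2}{4\rho(x)+2\rho(u)}.
$$

*Proof.* Let $\chi(t)=(\rho-\ell)(x+t(u-x))$. Define $\omega$ by

$$
\omega(0)=\omega'(0)=0,\qquad\omega''(t)=\frac{\|u-x\|^2}{(1-t)\rho(x)+t\rho(u)}.
$$

Since $\rho$ lies below its chord, Schwarz's criterion shows that $\chi-\omega$ is convex. It vanishes at zero and has a nonnegative right derivative there. Hence $\chi(1)\ge\omega(1)=\int_0^1(1-t)\omega''(t)\,dt$. Jensen's inequality for the density $2(1-t)$, whose mean is $1/3$, gives the claim. ∎

## B Analysis of the game with hints

*Proof of Theorem 1.* We prove the two inequalities separately.

**From an algorithm to a diffusive function.** Suppose (1) holds, and assume without loss of generality that $C>0$. Let $H(V,u)$ be the supremum of $\mathrm{Reg}_T(u)$ over histories with $G_T\le1$ and $V_T\le V$, including the empty history. This function is convex and lower semicontinuous in $u$, is nondecreasing in $V$, and satisfies $0\le H\le M\sqrt V+C$.

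Let $u\pm v\in K$ and $0\le c\le1$. Extending such a history, whose next decision is $x$, gives

$$
H(V+c^2,u\pm v)\ge\mathrm{Reg}_T(u\pm v)+c\|x-(u\pm v)\|.
$$

Average over the two signs, apply the triangle inequality, and take the supremum over histories:

$$
\frac12\sum_\pm H(V+c^2,u\pm v)\ge H(V,u)+c\|v\|.\tag{7}
$$

For $N>1$, define

$$
\rho_N(u)=\frac1{\log N}\int_1^NH(V,u)V^{-3/2}\,dV,\qquad\eta=\frac{M+C}{\log N},\qquad\rho=\rho_N+2\eta.
$$

The function $\rho$ is positive, convex and at most $M+4\eta$. It is lower semicontinuous by Fatou's lemma.

Take $c=\theta\sqrt V$ in (7), with $0<\theta\le N^{-1/2}$, and integrate against $V^{-3/2}dV/\log N$ over $[1,N]$. On the left, substitute $V'=(1+\theta^2)V$. The integral of $H(V',\cdot)(V')^{-3/2}$ over $[N,(1+\theta^2)N]$ is at most $(M+C)\theta^2$. Therefore

$$
\frac12\sum_\pm\rho_N(u\pm v)\ge\frac{\rho_N(u)+\theta\|v\|}{\sqrt{1+\theta^2}}-\eta\theta^2.
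$$

For small $v$ we may choose $\theta=\|v\|/\rho(u)$, which gives

$$
\frac12\sum_\pm\rho(u\pm v)-\rho(u)\ge\frac{\|v\|^2}{2\rho(u)}-O(\|v\|^4).
$$

So $\rho$ is diffusive. As $N\to\infty$, its upper bound $M+4\eta$ tends to $M$.

**From a diffusive function to an algorithm.** Let $\rho$ be bounded and diffusive. For $u_0$ in the relative interior of $K$ and $0<\mu<1$, the function $\rho(u_0+\mu(u-u_0))/\mu$ is diffusive and continuous on $K$. Its supremum is at most $\sup_K\rho/\mu$. We may therefore assume that $\rho$ is continuous, with maximum $M$.

Fix $\lambda>1$. Choose $\delta>0$ small enough that

- $\rho(x)\le\lambda\rho(u)$ whenever $\|u-x\|\le2M\delta$, and
- $\sqrt{1+c^2}-1\ge c^2/(2\lambda)$ whenever $0\le c\le\delta$.

Let $\ell$ support $\rho$ at $x$, and put $\tau=\|u-x\|$. We claim that

$$
\lambda\ell(u)+c\tau\le\lambda\rho(u)\sqrt{1+c^2}\qquad\text{for }0\le c\le\delta.\tag{8}
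$$

If $\tau\ge2M\delta$, Lemma 4 gives $\rho(u)-\ell(u)\ge\tau^2/(2M)\ge c\tau$, which suffices. Otherwise, Lemma 4 and the choice of $\delta$ give

$$
\lambda\big(\rho(u)\sqrt{1+c^2}-\ell(u)\big)\ge\frac{\tau^2}{2\rho(u)}+\frac{c^2\rho(u)}2\ge c\tau.
$$

Now run Algorithm 1 with input $\lambda\rho$, replacing $V_{t-1}$ by $V_{t-1}+h_t^2/\delta^2$. The normalized size of each gradient is then at most $\delta$. The induction from Theorem 2, with (8) as its one-step inequality, yields

$$
\mathrm{Reg}_T(u)\le\lambda\rho(u)\sqrt{V_T+h_T^2/\delta^2}.
$$

Taking $h_t=1$ and then $\lambda\downarrow1$ proves $M_{\rm hint}\le M$. ∎

## C Analysis of the discretization

*Proof of Lemma 1.*

**Step 1: reduction to an exact solution.** Put $\psi_0=\psi$. Let $\psi_{n+1}$ solve $\psi_{n+1}''=1/\psi_n$ with the endpoint values of $\psi$.

By Schwarz's criterion, $\psi_0-\psi_1$ is convex. It vanishes at both endpoints, so $\psi_0\le\psi_1$. Inductively,

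$$
(\psi_n-\psi_{n+1})''=\frac1{\psi_{n-1}}-\frac1{\psi_n}\ge0,
$$

so the sequence is nondecreasing. Every term is convex and hence at most $1$. By dominated convergence in the integral form of the recursion, the limit solves $\psi\psi''=1$ with the same endpoint values. The function $\ell$ still supports this limit at $\tau$.

We may thus assume that $\psi$ has the form (6). Put

$$
W(s)=\psi(s)-s\psi'(s),\qquad E(s)=(1+W(s))_+^2+\gamma^2s^2.
$$

Since $\ell(0)\le W(\tau)$, it suffices to prove $E(\tau)\le E(0)=(1+\psi(0))^2$.

**Step 2: moving the support point.** Write $\{\psi\le1\}=[\tau_0,\tau_1]$, an interval containing $[0,\tau]$. Since $W'(s)=-s/\psi(s)$,

$$
E'(s)=\frac{2s}{\psi(s)}\big[\gamma^2\psi(s)-(1+W(s))_+\big].
$$

Consider $s\in[0,\tau_1]$.

- Where $\psi'\le0$, we have $1+W\ge1+\psi\ge2\psi$. The bracket is negative because $\gamma^2<2$.
- Where $\psi'\ge0$, the function $\psi$ increases and $W$ decreases. The bracket is nondecreasing.

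So $E'$ can change sign only from negative to positive, and $E(\tau)\le\max\{E(0),E(\tau_1)\}$. It remains to prove $E(\tau_1)\le E(0)$.

**Step 3: moving the comparator.** Let $y=\psi'(\tau_1)>0$. For $0<t\le\tau_1-\tau_0$, define

$$
P(t)=1+\psi(\tau_1-t),\qquad\kappa(t)=\frac{P(t)^2-(2-yt)_+^2}{t^2}.
$$

The remaining claim is $\kappa(\tau_1)\ge\gamma^2$. We prove $\kappa\ge\gamma^2$ on the whole interval.

Write $q=P(t)-1$ and $z=P'(t)$. By (6),

$$
y^2-z^2=2\log(1/q),\qquad t=F(y)+qF(z).\tag{9}
$$

Three cases are immediate.

- Lemma 2 and (9) give $t\le P(t)/\gamma$. Hence $\kappa(t)\ge\gamma^2$ whenever $yt\ge2$.
- As $t\downarrow0$, we have $P(t)=2-yt+t^2/2+o(t^2)$. Hence $\kappa(t)\to2>\gamma^2$.
- At the right endpoint, $P=2$, $t=2F(y)$ and $2-yt=2F'(y)$. Hence $\kappa(t)\ge\gamma^2$ by (5).

If $\inf\kappa<\gamma^2$, the infimum $k$ must therefore be attained at an interior point $t$ with $L:=2-yt>0$. At that point $0<q<1$, and the conditions $\kappa(t)=k$ and $\kappa'(t)=0$ read

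$$
P^2=L^2+kt^2,\qquad Pz=kt-yL.
$$

Substituting these into the identity

$$
(y^2+k)(L^2+kt^2)-(kt-yL)^2=k(L+yt)^2=4k
$$

gives $P^2(y^2+k-z^2)=4k$. Put $w=(1-q)/(1+q)\in(0,1)$, so that $2/P=1+w$. By (9),

$$
k=\frac{2\log(1/q)}{4/P^2-1}=\frac{2\log\frac{1+w}{1-w}}{w(2+w)}\ge\frac{4+\frac43w^2}{2+w}>\frac{12}7.
$$

The last inequality is equivalent to $7w^2-9w+3>0$, which holds because the discriminant is $-3$. Since $12/7>\gamma^2$, this contradicts $k<\gamma^2$. ∎

## D Analysis of the Euclidean tradeoff

*Proof of Theorem 4.* Recall that $a^2=1+b^2$ and $0\le b\le1$.

**Achievability.** Write $f=f_\beta$ and

$$
Q(r)=(1+r)^2+(r-b)^2=a^2+2(1-b)r+2r^2.
$$

The two pieces of $f$ meet at $b$ with value $1+b$ and slope $1$. Also, $f'(0)=(1-b)/a\ge0$. In the interior of each piece,

$$
f''(r)=\frac{(1+b)^2}{f(r)^3}\quad(r<b),\qquad f''(r)=\frac1{\sqrt{a^2-r^2}}\quad(r>b).
$$

Thus $f$ is convex, nondecreasing and continuously differentiable, and $ff''\ge1$ on both pieces.

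Let $\ell_r(s)=f(r)+f'(r)(s-r)$. For $r\ge b$, we have $\ell_r(0)=\sqrt{a^2-r^2}$. For $r\le b$ and every real $s$, direct expansion gives

$$
Q(s)-\ell_r(s)^2=\frac{(1+b)^2}{f(r)^2}(s-r)^2\ge(s-r)^2.\tag{10}
$$

In particular, $\ell_r(s)\geq0$ for $r,s\in[0,1]$, since both its slope and its intercept are nonnegative.

We claim that for all $r,s\in[0,1]$,

$$
\ell_r(s)^2+(s-r)^2\le f(s)^2,\tag{11}
$$

$$
\ell_r(-s)_+^2+(s+r)^2\le f(s)^2.\tag{12}
$$

To prove (11), fix $s$ and call its left side $E(r)$. Then $E(s)=f(s)^2$, and on each piece,

$$
E'(r)=2(s-r)\big(\ell_r(s)f''(r)-1\big).
$$

- If $r<s$, then $\ell_r(s)\ge f(r)$, so $E'(r)\ge0$.
- If $r>\max(s,b)$, then $\ell_r(s)\ge\ell_r(0)=1/f''(r)$, so $E'(r)\le0$.
- If $s\le r\le b$, then (10) gives $E(r)\le Q(s)=f(s)^2$.

Together these prove (11). Its case $r=b$ also shows that $Q(s)\le f(s)^2$ on $[0,1]$.

To prove (12) for $r\le b$, use (10) to bound the left side by $Q(-s)\le Q(s)$. For $r\ge b$, put $w=\sqrt{a^2-r^2}\ge b$. Since $f'(r)\ge1$, the left side is at most

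$$
(w-s)^2+(r+s)^2=a^2+2(r-w)s+2s^2\le Q(s).
$$

This proves (12).

Now let $\ell$ support $f(\|\cdot\|)$ at $x$, and let $u\in K$. Put $r=\|x\|$ and $s=\|u\|$. Set $m=\langle x,u\rangle/r$ if $r>0$, and $m=s$ if $r=0$. Taking the directional derivative at $x$ toward $u$ gives $\ell(u)\le\ell_r(m)$. Hence

$$
\ell(u)_+^2+\|u-x\|^2\le\ell_r(m)_+^2+r^2+s^2-2rm.
$$

The right side is convex in $m\in[-s,s]$. By (11) and (12), it is at most $f(s)^2$ at both endpoints. So $f(\|\cdot\|)$ is Pythagorean, and Theorem 2 applies.

**Lower bounds.** Part 1 is (4). For the other parts, fix a unit vector $e$ and an algorithm $\mathcal A$ achieving $\rho$. Apply Part 2 of Theorem 2 on the segment $[-e,e]$. It shows that $\psi(r)=\rho_{\mathcal A}(re)$ is Pythagorean on $[-1,1]$, and (4) gives $\psi(r)\ge1+|r|$.

Suppose $\psi(0)\le a$. At each point of differentiability $r\in(0,1)$, inequality (2) with comparator zero gives

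$$
\psi(r)-r\psi'(r)\le\sqrt{a^2-r^2}.
$$

The function

$$
I(r)=\frac{\psi(r)-\sqrt{a^2-r^2}}r-\arcsin(r/a)
$$

is continuous on $(0,1]$ and locally Lipschitz on $(0,1)$. Almost everywhere,

$$
I'(r)=\frac{\sqrt{a^2-r^2}-\psi(r)+r\psi'(r)}{r^2}\ge0,
$$

so $I$ is nondecreasing.

If $\beta>0$, the bound $\psi(b)\ge1+b$ gives $I(b)\ge1-\beta$. If $\beta=0$, the bound $\psi(r)\ge1+r$ gives $\liminf_{r\downarrow0}I(r)\ge1$. In both cases $I(r)\ge1-\beta$ for all positive $r\ge b$. This says that $\psi(r)\ge f_\beta(r)$. The remaining point $r=b=0$ is covered by Part 1, so Part 2 is proved.

For Part 3 we may assume $\beta>0$. If $\psi(1)\le f_\beta(1)$, then $I(b)\le I(1)\le1-\beta$, which forces $\psi(b)=1+b$. The affine function $r\mapsto1+r$ therefore supports $\psi$ at $b$. By (2), for $0\le r\le b$,

$$
\psi(r)^2\ge(1+r)^2+(r-b)^2=f_\beta(r)^2.
$$

Since $e$ was arbitrary, Part 3 follows. ∎

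## E Comparator adaptivity in general norms

*Proof of Theorem 5.* Put $A=\Delta/\sqrt\eta$ and $\lambda=\sqrt{1+\eta}$. The function $\bar\rho=\rho+A$ is diffusive. Define the convex function

$$
\tilde\rho=\lambda\sqrt{\bar\rho^2+A^2}.
$$

It satisfies $\tilde\rho\le\lambda(\rho+\sqrt2A)\le\lambda\rho+2A$, so it suffices to show that $\tilde\rho$ is Pythagorean.

Let $\tilde\ell$ support $\tilde\rho$ at $x$, and put $p=\bar\rho(x)$. The chain rule for one-sided derivatives along segments from $x$ gives

$$
\tilde\ell=\lambda\,\frac{p\ell+A^2}{\sqrt{p^2+A^2}}
$$

for some $\ell$ supporting $\bar\rho$ at $x$. Fix $u$, and write

$$
q=\bar\rho(u),\qquad l=\ell(u)_+\le q,\qquad\tau=\|u-x\|,\qquad\theta=(1-l/p)_+.
$$

Replacing $\ell(u)$ by $l$ can only increase $\tilde\ell(u)_+$. Expanding the square then gives

$$
\frac{\tilde\rho(u)^2-\tilde\ell(u)_+^2}{\lambda^2}\ge q^2-l^2+\frac{A^2(p-l)^2}{p^2+A^2}.\tag{13}
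$$

If $l>0$, Lemma 4 yields

$$
q^2-l^2\ge\tau^2\,\frac{3(q+l)}{4p+2q}\ge\tau^2\,\frac{4l+2q}{4p+2q}\ge\tau^2(1-\theta).
$$

The same lower bound holds trivially if $l=0$.

Since $p\ge A$ and $\tau\le\Delta$, the last term of (13) is at least $\theta^2\tau^2/(2\eta)$. The right side of (13) is therefore at least

$$
\tau^2\Big(1-\theta+\frac{\theta^2}{2\eta}\Big)\ge\tau^2\Big(1-\frac\eta2\Big)\ge\frac{\tau^2}{\lambda^2}.
$$

This proves (2) for $\tilde\rho$.

For the converse, let $\rho$ be a finite profile. Inequality (4) gives $\rho\ge\Delta/2$. Apply (3) at $u+v$ and at $u-v$, average using the triangle inequality, and take the supremum over histories:

$$
\frac{\rho(u+v)+\rho(u-v)}2\ge\sqrt{\rho(u)^2+\|v\|^2}.
$$

Replacing $v$ by $sv$ and letting $s\downarrow0$ shows that $\rho$ is diffusive. ∎
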